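# Exact unknown input observers of minimal order for strongly observable linear time-invariant systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many control problems require the state of a system to be reconstructed despite unknown inputs. For a plant with $n$ states and $p$ independent outputs, linear observers achieve this with $n-p$ states, but only under the observer matching condition. Higher-order sliding mode observers avoid this condition, and Niederwieser, Tranninger, Seeber and Reichhartinger reduced their order to $n$. This article determines how far the order can be lowered among time-invariant observers with Filippov dynamics and a continuous output map. For every strongly observable linear time-invariant plant driven only by bounded unknown inputs, the minimal order for global finite-time exact estimation is $n-p$. The plant may be unstable and may violate the matching condition. In the latter case, an observer of minimal order cannot have a locally Lipschitz output map. The construction includes an exact first-order differentiator with a single state. For signals with bounded first and second derivatives, its error under noise of amplitude $\eta$ is $O(\sqrt\eta\,\ln^8(1/\eta))$, whereas no exact one-state differentiator of this class attains $O(\sqrt\eta)$.

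## 1. Introduction

Disturbances, faults and model errors are commonly treated as unknown inputs, and observers that are insensitive to them have a long history. One basic measure of their complexity is the order, i.e., the number of integrators.

Without unknown inputs, $n-p$ integrators suffice (Luenberger, 1966). Linear unknown input observers retain this order, but they exist only under the observer matching condition (Hautus, 1983; Kudva et al., 1980). Rank conditions of this kind also underlie recent functional observers (Darouach, 2026) and the delay-based finite-time observers of order $2(n-p)$ of Lv et al. (2022).

For bounded unknown inputs, sliding mode techniques remove the matching condition. Step-by-step observers (Barbot et al., 1996) and the robust exact differentiator (RED) of Levant (1998, 2003) do so for plants with bounded states. Unstable plants can be handled by combining the RED with a Luenberger observer, which roughly doubles the order (Fridman et al., 2007).

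Niederwieser et al. (2021) introduced an observer normal form that leads to a global finite-time observer of order $n$ for every strongly observable plant. This is the work closest to the present article. Related designs are given by Dávila et al. (2022) and Tranninger et al. (2023). RED-based designs spend one state on a copy of each differentiated output, although that output is measured. Whether all these copies can be removed appears to have been open, even for the double integrator.

This article shows that they can. An explicit exact observer of order $n-p$ is constructed, and no exact Filippov observer with a continuous output map has fewer states. Two costs of minimality are also established. The output map is not locally Lipschitz if the matching condition fails. For the double integrator with bounded velocity, the noise error grows by a factor that is necessarily unbounded, but need not exceed a power of a logarithm.

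Several known ideas are used. Nonlinear or merely continuous output maps appear in Andrieu and Praly (2006) and Karagiannis et al. (2008), and variable differentiator gains in Levant and Livne (2012). The planar construction in Section 3.2 is in the spirit of the increasing functions with dense critical points of Pompeiu (1907). It is also related to the everywhere non-unique differential equations of Lavrentieff (1925) and Hartman (1963).

Section 2 defines the observer class. Section 3 states the results and introduces the one-state element from which the observer is assembled in Section 4. Section 5 contains an example and Section 6 concludes. The remaining proofs are given in the appendices.

### 1.1 Preliminaries

The notation $\lfloor a\rceil^\gamma=|a|^\gamma\operatorname{sign}(a)$ is used. The symbol $\|\cdot\|$ denotes the 1-norm and $\mathbb B$ its closed unit ball.

A *Filippov map* is an upper semicontinuous set-valued map $F$ with nonempty, compact, convex values. An *$\varepsilon$-solution* of $\dot\zeta\in F(\zeta)$ is an absolutely continuous function for which $(\zeta,\dot\zeta)$ lies within $\varepsilon$ of the graph of $F$ almost everywhere (a.e.). The following facts are standard (Aubin & Cellina, 1984, Chapters 1–2; Filippov, 1988, §§7–8).

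- **(F1)** If all solutions starting in a compact set exist on $[0,T]$, they form a compact subset of $C([0,T])$. As $\varepsilon\to0$, the $\varepsilon$-solutions starting in that set become uniformly close to such solutions.
- **(F2)** For each $\varepsilon>0$ there is a locally Lipschitz function whose graph lies within $\varepsilon$ of the graph of $F$.
- **(F3)** Let $y(\cdot)$ range over a compact connected subset of $C([0,T])$. If all solutions of $\dot z\in F(z,y(t))$, $z(0)=z_0$, exist on $[0,T]$, their end points form a connected set.

## 2. Problem statement

The plant is
$$\dot x=Ax+D\Delta,\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, $\Delta\in\mathbb R^m$, $\operatorname{rank}C=p$ and $\operatorname{rank}D=m$. An input is *admissible* if it is measurable and $|\Delta_i|\le L_i$ for given $L_i>0$. The plant is assumed to be strongly observable, i.e.,
$$\operatorname{rank}\begin{bmatrix}\lambda I-A&-D\\C&0\end{bmatrix}=n+m\qquad\text{for all }\lambda\in\mathbb C.$$
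Its state need not be bounded, and it need not satisfy the matching condition
$$\operatorname{rank}CD=\operatorname{rank}D.\tag{2}$$
Known control inputs are not considered.

An *observer of order $q$* is a system
$$\dot z\in F(z,y),\qquad\hat x=h(z,y),\qquad z\in\mathbb R^q,\tag{3}$$
with a Filippov map $F$ and a continuous map $h$. It is *exact* if every compact set of initial states $(x(0),z(0))$ has a *settling time* $T$. This means that, for every admissible input, every maximal solution starting in the set exists on $[0,\infty)$ and satisfies $\hat x(t)=x(t)$ for all $t\ge T$.

The task is to find the least order of an exact observer.

## 3. Minimal observer order and a one-state differentiator

### 3.1 Minimal order

The main result is

**Theorem 3.1.** *Every strongly observable plant (1) with bounded unknown inputs has an exact observer of order $n-p$. Its estimate is exact for*
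$$t\ge c+\ln(1+\|z(0)\|),$$
*where $c$ depends on the plant and the bounds $L_i$, but not on $x(0)$ or $\Delta$.*

The proof is given in Section 4. The following converse is proven in Appendix B.

**Theorem 3.2.** *Let (3) be an exact observer for (1).*

a) *Its order satisfies $q\ge n-p$.*

b) *If $q=n-p$ and (2) fails, then $h$ is not locally Lipschitz with respect to $y$.*

Part a) extends the classical dimension count to the class (3). Part b) explains why the order $n-p$ is out of reach of the usual sliding mode designs, whose output maps are linear.

### 3.2 A one-state tracking element

The element is a distorted version of the filter $\dot z=u$, $\hat w=s-z$. The distortion makes the gain from $s-z$ to $\hat w$ very large on thin strips in the $(s,\hat w)$-plane. If $\dot s\neq u$, sufficiently thin strips can be crossed in one direction only. As these strips are dense, $\hat w$ is forced to move at a definite rate.

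For $j\ge1$, let
$$\phi_j=(j+1000)^{-2},\qquad d_1=1,\qquad\lambda_j=d_{j+1}=\phi_jd_j,$$
so that $\sum_j\phi_j\le10^{-3}$. Consider the continuous $d_j$-periodic function that equals $a$ for $|a|\le5\lambda_j$ and is affine on the rest of the period. Let $\psi_j$ be its centred moving average over windows of length $2\lambda_j$. Then
$$\psi_j(a)=a\ \text{ for }|a|\le4\lambda_j,\qquad|\psi_j|\le5\lambda_j,\qquad-11\phi_j\le\psi_j'\le1,\tag{4}$$
and $\psi_j'$ has Lipschitz constant at most $1/\lambda_j$. Furthermore, let
$$\beta_j(w)=\int_0^w\frac{\lambda_j\,da}{(|a|+d_j)(1+a^2)}.$$
For $(s,w)\in\mathbb R^2$ and $J\ge0$, define
$$w_J=w,\qquad w_{k-1}=w_k-\psi_k\big(w_k-(-1)^ks\big),\qquad\sigma_J(s,w)=w_0+\sum_{k=1}^J\beta_k(w_k).\tag{5}$$

**Lemma 3.3.** *The functions $\sigma_J$ converge uniformly to a function $\sigma$ with the following properties. Here $\mathcal K(s,w)$ is the closed interval between the lower and upper limits of $\partial_s\sigma$ at $(s,w)$, taken over points where this derivative exists.*

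a) *$|\sigma(s,w)-w|\le1$, and $\sigma$ is Lipschitz with constant $2$ in each variable.*

b) *$\sigma$ is strictly increasing in $w$, and for every $j$,*
$$|\sigma(s,w\pm\lambda_j)-\sigma(s,w)|\ge\frac{\lambda_j^2}{12(|w|+d_j)(1+w^2)}.\tag{6}$$

c) *For each line $\ell(s)=(-1)^js+ld_j$, with $j\geq1$ and $l\in\mathbb Z$, there is a $C^1$ function $\gamma$ with $|\gamma'|\le2$ and*
$$\sigma(s,\ell(s)-\lambda_j)<\gamma(s)<\sigma(s,\ell(s)+\lambda_j).\tag{7}$$
*If $|w-\ell(s)|<3\lambda_j$ and $|w-\ell(s')|<3\lambda_j$, every $g\in\mathcal K(s',w)$ satisfies*
$$|g-\gamma'(s)|\le\frac{4\lambda_j}{|w|+\lambda_j}+\frac{6|s'-s|}{d_j}.\tag{8}$$

The proof is given in Appendix A. For parameters $\kappa\in(0,\frac14]$ and $\varepsilon>0$, define $H=H(s,z)$ and $\Pi(s,z)$ by
$$s-z=\varepsilon\,\sigma(\kappa s/\varepsilon,H/\varepsilon),\qquad\Pi(s,z)=1-\kappa\,\mathcal K(\kappa s/\varepsilon,H/\varepsilon).\tag{9}$$
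By a) and b), $H$ is well defined and continuous, $\Pi$ is a Filippov map, and
$$|H(s,z)-(s-z)|\le\varepsilon,\qquad\Pi(s,z)\subset[1-2\kappa,1+2\kappa].\tag{10}$$

**Lemma 3.4.** *Let $s(t)$ be $C^1$, let $u(t)$ be continuous, and let*
$$\dot z\in\Pi(s,z)\,u,\qquad\hat w=H(s,z).$$
*Suppose that $u=0$ whenever $\hat w=0$, and that a locally Lipschitz function $w(t)$ satisfies*
$$\operatorname{sign}(w-\hat w)=\operatorname{sign}(\dot s-u),\qquad|\dot w|\le\tfrac\kappa2|\dot s|\ \text{ a.e.}\tag{11}$$
*Then $e=|w-\hat w|$ is nonincreasing. Moreover, as long as $0<\Theta e\le(|\dot s|+|u|)^2$ for a constant $\Theta$, the function $\sqrt e$ decreases at rate at least $\kappa\sqrt\Theta/20$.*

*Proof.* By scaling, let $\varepsilon=1$. Consider an interval $I$ on which $w>\hat w$, so that $\dot s>u$. The opposite sign is treated symmetrically.

For a line $\ell$ as in Lemma 3.3c), put
$$B=s-z-\gamma(\kappa s)=\sigma(\kappa s,\hat w)-\gamma(\kappa s).$$
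Writing $\dot z=(1-\kappa g)u$ with $g\in\mathcal K(\kappa s,\hat w)$ gives
$$\dot B=\big(1-\kappa\gamma'(\kappa s)\big)(\dot s-u)+\kappa\big(g-\gamma'(\kappa s)\big)u.\tag{12}$$
Take a compact subinterval of $I$ on which $\hat w\ne0$. While $|\hat w-\ell(\kappa s)|\le\lambda_j$, inequality (8) yields
$$\dot B\ge\tfrac12(\dot s-u)-\lambda_j|u|/|\hat w|.$$
This is positive for all large $j$, uniformly in $l$. By (7), $B$ is positive on the upper edge of this strip and negative on its lower edge. The strip therefore cannot be crossed downwards.

Consequently, $\hat w-(-1)^j\kappa s$ cannot drop by more than $2d_j$ on the subinterval. Letting $j\to\infty$ through even and through odd integers shows that both $\hat w-\kappa s$ and $\hat w+\kappa s$ are nondecreasing there.

By continuity, $\hat w$ is nondecreasing on all of $I$. It has at most one zero in $I$. Indeed, on an interval of zeros $u=0$, so $z=s-\sigma(\kappa s,0)$ would be constant, which gives $\dot s=0=u$. Hence $\dot{\hat w}\ge\kappa|\dot s|$ a.e. on $I$.

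The identity $s-z=\sigma(\kappa s,\hat w)$, Lemma 3.3a) and (10) give
$$\tfrac12(\dot s-u)-2\kappa|\dot s|\le\dot s-\dot z\le2\kappa|\dot s|+2\dot{\hat w}\qquad\text{a.e.}$$
Thus $\dot s-u\le12\dot{\hat w}$, and $|\dot s|+|u|\le2|\dot s|+(\dot s-u)\le5\dot{\hat w}/\kappa$. With (11),
$$\dot w-\dot{\hat w}\le-\tfrac12\dot{\hat w}\le-\tfrac\kappa{10}(|\dot s|+|u|).$$
The increment of a nondecreasing function is at least the integral of its derivative. Therefore
$$e(t_2)-e(t_1)\le-\frac\kappa{10}\int_{t_1}^{t_2}(|\dot s|+|u|)\,dt\qquad\text{for }t_1<t_2\text{ in }I,$$
which implies both claims. ∎

### 3.3 A one-state differentiator

Consider the double integrator $\dot x_1=x_2$, $\dot x_2=\Delta$, $y=x_1$, with $|\Delta|\le L$. With $\kappa=\frac14$ and $\varepsilon=1$, let
$$\dot z\in\Pi(y,z)\,\hat x_2,\qquad\hat x_1=y,\qquad\hat x_2=20\sqrt L\,\lfloor H(y,z)\rceil^{1/2}.\tag{13}$$
Lemma 3.4 applies with $s=y$, $u=\hat x_2$, $w=\lfloor x_2\rceil^2/(400L)$ and $\Theta=400L$. Hence (13) is an exact observer of order one.

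To quantify the effect of noise, fix an exact observer of the double integrator, an initial state $z_0$ and a bound $V\ge1$. Let $T-1$ be a settling time for $\mathbb B\times\{z_0\}$. Suppose that the observer receives $x_1+\nu$, where $\nu$ is measurable, vanishes before $T$ and satisfies $|\nu|\le\eta$. Let $\mathcal E(\eta)$ be the supremum of $|\hat x_2(t)-x_2(t)|$ over $t\ge T$, all such $\nu$, and all solutions with $x(0)\in\mathbb B$, $z(0)=z_0$ and $|x_2|\le V$.

The RED achieves $\mathcal E(\eta)=O(\sqrt\eta)$ with two states, and this rate is optimal (Levant, 1998; see Seeber & Haimovich, 2026, for sharp bounds).

**Theorem 3.5.** *For the double integrator, the following hold as $\eta\to0$.*

a) *Every exact observer (3) of order one satisfies $\mathcal E(\eta)/\sqrt\eta\to\infty$.*

b) *The observer (13) satisfies $\mathcal E(\eta)=O\big(\sqrt\eta\,\ln^8(1/\eta)\big)$.*

The proof is given in Appendix C. Thus the second state of the RED is needed for the optimal noise rate, but not for exactness or for the exponent $1/2$.

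## 4. Construction of the minimal-order observer

Let $N=n-p$. If $N=0$, then $\hat x=C^{-1}y$ suffices, so assume $N\ge1$.

### 4.1 Description of the design

**Step 1: Choice of coordinates.** Theorem 3.1 of Niederwieser et al. (2021) provides linear coordinates $\bar x_{j,l}$, with $1\le j\le p$, $1\le l\le\mu_j$ and $\sum_j\mu_j=n$, that have two properties. The vector $\bar y=(\bar x_{1,1},\dots,\bar x_{p,1})$ is an invertible linear function of $y$. Moreover,
$$\dot{\bar x}_{j,l}=\bar x_{j,l+1}+\alpha_{j,l}^{\mathrm T}\bar y\qquad\text{for }l<\mu_j,$$
with constant vectors $\alpha_{j,l}$.

List the $N$ variables $\bar x_{j,l}$ with $l<\mu_j$ lexicographically as $s_1,\dots,s_N$, and put $v_i=\dot s_i$. Then $(y,v)$ are linear coordinates of the state, say $x=X(y,v)$, and
$$s_i=S_i(y,v_1,\dots,v_{i-1})$$
with linear functions $S_i$. Let $r=1+\|y\|+\|v\|$. Choose $a\ge1$ that bounds the absolute values of all coefficients of the $S_i$ and satisfies $\|\dot y\|+\|\dot v\|\le ar$ for all admissible inputs.

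**Step 2: Choice of parameters.** Set $b=8aN$ and $\theta_N=b^{-2}$. For $i=N,\dots,1$, let
$$\Lambda_i=\frac{16b}{\theta_i^2},\qquad\kappa_i=\frac{\theta_i}{16},\qquad\varepsilon_i=\frac{\theta_i}{4\Lambda_i},\qquad\theta_{i-1}=\Big(\frac{\theta_i}{b^2\Lambda_i}\Big)^2.\tag{14}$$
Let $H_i$ and $\Pi_i$ be given by (9) with the parameters $\kappa_i,\varepsilon_i$.

**Step 3: Observer equations.** For $\varrho\geq1$, the function
$$G(v,\varrho)=\frac{v|v|}{|v|+\varrho}$$
is an increasing bijection of $\mathbb R$ in $v$. For $i=1,\dots,N$, define
$$\begin{aligned}
\hat s_i&=S_i(y,\hat v_1,\dots,\hat v_{i-1}),&\qquad\hat\varrho_i&=1+\|y\|+\sum_{k<i}|\hat v_k|+\sum_{k>i}|z_k|,\\
G(\hat v_i,\hat\varrho_i)&=\Lambda_iH_i(\hat s_i,z_i),&\dot z_i&\in\Pi_i(\hat s_i,z_i)\,\hat v_i,
\end{aligned}\tag{15}$$
and set $\hat x=X(y,\hat v)$. The $\hat v_i$ are determined successively as continuous functions of $(z,y)$. Hence (15) is an observer (3) of order $n-p$.

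The signals $\hat\varrho_i$ adapt the gains to the size of the plant state. They infer this size from states that are already present, so no additional stabilizing observer is needed.

### 4.2 Convergence of the observer

*Proof of Theorem 3.1.* Direct calculation gives
$$|G|\le|v|\le|G|+\varrho,\qquad\max\{|\partial_vG|,|\partial_\varrho G|\}\le\min\Big\{1,\frac{2|v|}{|v|+\varrho}\Big\}.\tag{16}$$
Since $\partial_vG$ is even and increasing in $|v|$, the number $\delta=|G(v,\varrho)-G(v',\varrho)|$ is at least $2G(|v-v'|/2,\varrho)$. This implies
$$|v-v'|\le\delta+\sqrt{2\delta\varrho}.\tag{17}$$

Along a solution, define the locally Lipschitz functions
$$\varrho_i=1+\|y\|+\sum_{k<i}|v_k|+\sum_{k>i}|z_k|,\qquad M_i=|v_i|+\varrho_i,$$
$$\xi_i=\Lambda_i(s_i-z_i)-G(v_i,\varrho_i),\qquad R=\max\{r,|\xi_1|/\theta_1,\dots,|\xi_N|/\theta_N\}.$$

*(i) Algebraic estimates.* From $|z_k|\le|s_k|+|\xi_k|+|v_k|\le3aR$ it follows that $\|z\|\le bR$ and $\varrho_i\le bR$. It is shown by induction on $i$ that
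$$|G(\hat v_i,\varrho_i)-G(v_i,\varrho_i)-\xi_i|\le\tfrac12\theta_iR,\qquad|\hat v_i-v_i|\le b\sqrt{\theta_i}\,R\le R.\tag{18}$$
If this holds for all smaller indices, then (14) gives $\sum_{k<i}|\hat v_k-v_k|\le\theta_iR/(8a\Lambda_i)$. By (10), (15) and (16), the first quantity in (18) is at most
$$|\hat\varrho_i-\varrho_i|+\Lambda_i|\hat s_i-s_i|+\Lambda_i\varepsilon_i\le(1+a\Lambda_i)\frac{\theta_iR}{8a\Lambda_i}+\frac{\theta_i}4\le\frac{\theta_iR}2.$$
Now (17) with $\delta\le\frac32\theta_iR$ gives $|\hat v_i-v_i|\le(\frac32\theta_i+\sqrt{3b\theta_i})R\le b\sqrt{\theta_i}R$. This completes the induction.

Consequently, $|\hat v_i|\le2R$, $|\dot z_i|\le3R$ and $|\dot v_i|+|\dot\varrho_i|\le ar+3NR\le bR/2$. By (16),
$$\Big|\frac{d}{dt}G(v_i,\varrho_i)\Big|\le\frac{bR}2\min\Big\{1,\frac{2|v_i|}{M_i}\Big\}.\tag{19}$$

*(ii) $R=r$ after a finite time.* At almost every time with $R>r$, the function $R$ agrees with some $|\xi_i|/\theta_i$ in both value and derivative. Suppose that $\xi_i=\theta_iR$; the other sign is symmetric.

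By (16) and (18), $\hat v_i-v_i\ge\theta_iR/2$. By (10), $\dot z_i\ge\hat v_i-4\kappa_iR$. Hence $\dot s_i-\dot z_i\le-\theta_iR/4$, and
$$\dot\xi_i\le-\tfrac14\Lambda_i\theta_iR+\tfrac12bR\le-(a+1)\theta_iR.$$
Since $\dot r\ge-ar$, the function $\ln(R/r)$ decreases at rate at least one while it is positive. Thus solutions exist for all $t\geq0$, and $R=r$ for $t\ge T_0=\ln(R(0)/r(0))$. Only such times are considered below.

*(iii) Each gain dominates the plant state.* It is claimed that
$$M_i\ge2\theta_ir\qquad\text{for all }i.\tag{20}$$
This holds for $i=N$, because $M_N=r$. For $i\ge2$, one has $M_{i-1}=\varrho_i+|z_i|$ and $|s_i|\le a\varrho_i$. By (16),
$$M_i\le|G(v_i,\varrho_i)|+2\varrho_i\le\Lambda_i(a\varrho_i+|z_i|)+\theta_ir+2\varrho_i\le3a\Lambda_iM_{i-1}+\theta_ir.$$
If (20) holds for $i$, then $M_{i-1}\ge\theta_ir/(3a\Lambda_i)\ge2\theta_{i-1}r$. This proves the claim.

*(iv) Exact convergence.* Let $T_i=T_0+i/b$. Assume that $\hat v_k=v_k$ for all $k<i$ and $t\ge T_{i-1}$. Then $\hat s_i=s_i$ and $\hat\varrho_i=\varrho_i$ for these times. Apply Lemma 3.4 with
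$$s=s_i,\qquad u=\hat v_i,\qquad w=G(v_i,\varrho_i)/\Lambda_i,\qquad\hat w=G(\hat v_i,\varrho_i)/\Lambda_i.$$
Clearly $\hat w=0$ implies $u=0$, and the sign condition holds because $G$ is increasing in $v$. By (19), (20) and (14),
$$|\dot w|\le\frac{b|v_i|}{2\theta_i\Lambda_i}=\frac{\kappa_i}2|\dot s_i|.$$
Put $r_0=r(T_{i-1})$. By (18), $e(T_{i-1})\le\frac32\theta_ir_0/\Lambda_i$. On $[T_{i-1},T_i]$ one has $r\ge r_0/3$, and therefore
$$\Lambda_ie\le2G(|v_i|+|\hat v_i|,\varrho_i)\le\frac{2(|v_i|+|\hat v_i|)^2}{M_i}\le\frac{3(|v_i|+|\hat v_i|)^2}{\theta_ir_0}.$$
So the lemma applies with $\Theta=\Lambda_i\theta_ir_0/3$. The error $e$ vanishes within the time
$$\frac{20}{\kappa_i}\sqrt{\frac{e(T_{i-1})}\Theta}\le\frac{60}{\kappa_i\Lambda_i}=\frac{60\theta_i}b\le\frac1b,$$
and it remains zero afterwards.

By induction, $\hat x=x$ for $t\ge T_0+1$. Finally, $|\xi_i|\le\Lambda_i(ar+|z_i|)+r$ shows that $R(0)/r(0)$ is at most a constant times $1+\|z(0)\|$. ∎

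**Remark 1.** All solutions of the inclusion converge. If $\Pi_i$ is replaced by its lower end point, (15) becomes a differential equation with a measurable right-hand side. Its Filippov solutions are among those just analysed.

**Remark 2.** The observer is robust to small noise along plant trajectories with $r\le\bar r$. Let $Z=\max\{\|z(0)\|,b(\bar r+1)+1\}$ and $T=c+\ln(1+Z)$. By (F1), a solution with small noise stays close on $[0,2T]$ to a noise-free one. The latter is exact on $[T,2T]$ and satisfies $\|z(T)\|\le br(T)$. The argument can therefore be restarted at $T,2T,\dots$, so $\sup_{t\ge T}\|\hat x-x\|$ tends to zero with the noise amplitude. No noise bound that is uniform in $\bar r$ is claimed.

## 5. Example

The aircraft model studied by Niederwieser et al. (2021), with zero control input, has $n=7$, $p=2$ and $CD=0$. It is strongly observable and unstable, and their observer has seven states. Their normal form has $\mu_1=4$ and $\mu_2=3$. With rounded coefficients, Step 1 gives
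$$\begin{aligned}
s_1&=\bar y_1,\qquad s_2=v_1+6.4019\,\bar y_1-2.006\,\bar y_2,\qquad s_3=v_2+7.0093\,\bar y_1-11.1769\,\bar y_2,\\
s_4&=\bar y_2,\qquad s_5=v_4-91.7924\,\bar y_1+17.8381\,\bar y_2.
\end{aligned}$$
The observer (15) has five states. Started at $z(0)=0$, it is exact after a time that does not depend on the initial state of the aircraft. By Theorem 3.2, four states are impossible, and five are impossible with a locally Lipschitz output map.

## 6. Conclusion

For strongly observable linear plants driven by bounded unknown inputs, the least order of an exact Filippov observer with a continuous output map is $n-p$. The order-$n$ design can thus be improved by exactly $p$ states. A violation of the matching condition leaves this minimal order unchanged, but rules out a locally Lipschitz output map at that order.

The construction establishes a limit and is not proposed as a practical tuning. The gains (14) are very conservative, and $\sigma$ is defined by an infinite recursion. The exact loss factor in Theorem 3.5 and quantitative noise bounds for general plants remain open.

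## Appendix A. Proof of Lemma 3.3

**a)** By (4), each $w_k$ in (5) is nondecreasing in $w$, and
$$|w_0-w|\le6\lambda_1,\qquad|w_k-w|\le5\sum_{i>k}\lambda_i\le\lambda_k/4\quad(k\ge1).\tag{A1}$$
Substituting $w-\psi_k(w-(-1)^ks)$ for $w$ in a function $f(s,w)$ multiplies a bound on $|\partial_sf|+|\partial_wf|$ by at most $\sup(|\psi_k'|+|1-\psi_k'|)\le1+22\phi_k$. Hence
$$|\partial_sw_k|+|\partial_ww_k|\le\prod_i(1+22\phi_i)\le1.1.\tag{A2}$$
Together with $0<\beta_k'\le\phi_k$ and $|\beta_k|\le2\phi_k$, this proves a) for every $\sigma_J$. Moreover,
$$\sigma_J(s,w)=\sigma_{J-1}(s,w_{J-1})+\beta_J(w),$$
so $|\sigma_J-\sigma_{J-1}|\le10\lambda_J+2\phi_J$. The sequence converges uniformly, and a) passes to the limit.

**b)** All terms of $\sigma_J$ are nondecreasing in $w$. Keeping only the term $k=j$ and using (A1) gives
$$\sigma(s,w+\lambda_j)-\sigma(s,w)\ge\beta_j(w+\tfrac34\lambda_j)-\beta_j(w+\tfrac14\lambda_j).$$
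For $|a-w|\le\lambda_j$ one has $(|a|+d_j)(1+a^2)\le6(|w|+d_j)(1+w^2)$, which yields (6). The other sign is analogous. Strict monotonicity follows because $\lambda_j\to0$.

**c)** Put
$$\gamma_0(s)=\sigma_{j-1}(s,\ell(s)),\qquad\gamma(s)=\gamma_0(s)+\sum_{k\ge j}\beta_k(\ell(s)).$$
Then $\gamma$ is $C^1$, and $|\gamma'|\le2$ by (A2). If $|w-\ell(s)|<3\lambda_j$ and $J\ge j$, then (4) and (A1) give $w_{j-1}=\ell(s)$. Hence
$$\sigma_J(s,w)=\gamma_0(s)+\sum_{k=j}^J\beta_k(w_k).\tag{A3}$$
For $w=\ell(s)+\lambda_j$, every $w_k$ in this sum is at least $\ell(s)+\frac34\lambda_j$. This proves the right inequality in (7), and the left one is symmetric.

For any points $a_k$ with $|a_k-w|\le3\lambda_j$,
$$\sum_{k\ge j}\beta_k'(a_k)\le Q:=\frac{1.5\,\lambda_j}{|w|+\lambda_j}.$$
To see this, use $\beta_k'(a)\le\lambda_k/|a|$ if $|w|\ge100\lambda_j$, and $\beta_k'\le\phi_k$ otherwise. Thus $|\gamma'(s)-\gamma_0'(s)|\le Q$.

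By (A2) and (A3), $\sigma_J-\gamma_0$ has Lipschitz constant at most $1.1Q$ in $s$ within the open strip. The same holds for $\sigma-\gamma_0$, so $|g-\gamma_0'(s')|\le1.1Q$ for $g\in\mathcal K(s',w)$.

It remains to bound the Lipschitz constant of $\gamma_0'$. Evaluate (5) with $J=j-1$ along $w=\ell(s)$, and let primes on $w_k$ denote derivatives along this line. Then
$$w_{k-1}'-(-1)^k=(1-\psi_k')\big(w_k'-(-1)^k\big),$$
and hence $\operatorname{Lip}(w_{k-1}')\le(1+11\phi_k)\operatorname{Lip}(w_k')+2.1^2/\lambda_k$. Since $w'_{j-1}$ is constant, $\operatorname{Lip}(w_k')\le5/d_j$ for all $k<j$. With $\operatorname{Lip}(\beta_k')\le2\phi_k/d_k$, this gives $\operatorname{Lip}(\gamma_0')\le6/d_j$. Adding the three estimates proves (8). ∎

## Appendix B. Proof of Theorem 3.2

Fix $z_0$, and let $T$ be a settling time for $\mathbb B\times\{z_0\}$. Call a solution of (1), (3) on $[0,T+1]$ *regular* if it starts in this set. By (F1), regular solutions stay in a compact set and satisfy $\|\dot z\|\le M$ for some $M$.

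### B.1 Part a)

Choose $f_k$ according to (F2) with $\varepsilon=1/k$. Let $z_k(t;x_0)$ solve $\dot z=f_k(z,Ce^{At}x_0)$ with $z(0)=z_0$, and put
$$g_{k,t}(x_0)=\big(z_k(t;x_0),Ce^{At}x_0\big)\in\mathbb R^{q+p},\qquad x_0\in\mathbb B,\quad t\in[T,T+1].$$
By (F1), these maps are defined, continuous and uniformly bounded for large $k$, and $h(g_{k,t}(x_0))\to e^{At}x_0$ uniformly. Since $h$ is uniformly continuous on compact sets, there is $\rho>0$ such that, for large $k$ and all $t\in[T,T+1]$,
$$\|g_{k,t}(x_0)-g_{k,t}(x_0')\|\ge2\rho\qquad\text{whenever }\|x_0-x_0'\|=1.\tag{B1}$$
If $q+p<n$, the Borsuk–Ulam theorem gives two antipodal points on the sphere of radius $\frac12$ with the same image. This contradicts (B1).

### B.2 Part b)

Let $q+p=n$. By (B1), the homotopy
$$g_{k,t}\Big(\frac{x_0}{1+\alpha}\Big)-g_{k,t}\Big(\frac{-\alpha x_0}{1+\alpha}\Big),\qquad0\le\alpha\le1,$$
has no zero on $\partial\mathbb B$. It joins $g_{k,t}-g_{k,t}(0)$ to an odd map, which has odd degree by Borsuk's theorem. Therefore $g_{k,t}(\mathbb B)$ contains the open ball of radius $2\rho$ about $g_{k,t}(0)$.

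Along a subsequence, $z_k(\cdot;0)$ converges to the observer state $z^*$ of a regular solution with $x\equiv0$. By (F1), the following property is obtained in the limit.

> **(P)** If $t\in[T,T+1]$ and $\|z-z^*(t)\|<\rho$, then some regular solution has observer state $z$ and output $0$ at time $t$.

Suppose now that $h$ is locally Lipschitz in $y$ and that (2) fails. Choose an admissible constant input $\bar\Delta$ such that $\bar d=D\bar\Delta\ne0$ and $C\bar d=0$. Fix $\theta\in(0,1)$ with $2M\theta<\rho$. For an integer $K$, let $\tau=\theta/K$ and $t_i=T+i\tau$.

A path $z$ is constructed stepwise from $z(T)=z^*(T)$. By (P), some regular solution has observer state $z(t_i)$ and output $0$ at time $t_i$. By exactness, its plant state is $x^i=h(z(t_i),0)$, so $Cx^i=0$. Continue this solution with the input $\bar\Delta$, and use its observer state as $z$ on $[t_i,t_{i+1}]$. Since $\|\dot z\|\le M$, property (P) remains applicable at every step.

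At time $t_{i+1}$, the continued solution has the plant state
$$x'=x^i+\tau(Ax^i+\bar d)+O(\tau^2)=h(z(t_{i+1}),Cx').$$
Here $\|Cx'\|=O(\tau\|x^i\|+\tau^2)$. The Lipschitz property gives
$$\|x^{i+1}-x^i-\tau\bar d\|\le c_1\tau(\|x^i\|+\tau),\qquad x^0=0,$$
with $c_1$ independent of $\theta$ and $K$. The discrete Gronwall inequality yields $\|x^K-\theta\bar d\|\le c_2\theta^2$. For a sufficiently small fixed $\theta$, it follows that $\|x^K\|\ge\theta\|\bar d\|/2$ for all $K$.

The outputs that drive $z$ are $O(\tau)$. By (F1), a subsequence of these paths converges, as $K\to\infty$, to a solution of $\dot z\in F(z,0)$. This solution continues $z^*$ beyond $T$ and satisfies $h(z(T+\theta),0)\ne0$. This contradicts exactness for $x\equiv0$. ∎

## Appendix C. Proof of Theorem 3.5

### C.1 Part a)

Regular solutions are defined as in Appendix B. Let $\Omega$ be an open square about the origin with $e^{-At}\Omega\subset\mathbb B$ for $0\le t\le T+1$. For $T<t<T+1$ and $x\in\Omega$, let $Z(t,x)\subset\mathbb R$ consist of the values $z(t)$ of all regular solutions with $x(t)=x$.

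The corresponding plant trajectories form a nonempty compact convex set, so $Z(t,x)$ is an interval by (F3). On this interval $h(\cdot,x_1)=x$. Hence intervals with the same $t$ and $x_1$ but different $x_2$ are disjoint.

Suppose that $Z(t,x)$ has positive length. Since $|\dot z|\le M$, so does $Z(t+\tau,x')$ for small $\tau$ and every $x'$ reachable from $x$ in time $\tau$. These points $x'$ fill a set with nonempty interior. This gives uncountably many disjoint intervals of positive length, which is impossible. Thus $Z(t,x)=\{\zeta(t,x)\}$, and $\zeta$ is continuous by (F1).

The function $\zeta(t,x_1,\cdot)$ is injective and therefore has open range. For $t'$ near $t$, it follows that $\zeta(t',x)=\zeta(t,x_1,x_2')$ for some $x_2'$. Applying $h(\cdot,x_1)$ gives $x_2'=x_2$. So $\zeta=\zeta(x)$ does not depend on $t$.

Because $|\dot z|\le M$, the function $\zeta$ is Lipschitz along the integral curves of the vector fields $(x_2,\pm L)$. Where $x_2\ne0$, these are the coordinate lines of the local coordinates $x_2^2/2\mp Lx_1$, so $\zeta$ is locally Lipschitz there. As $\zeta$ is strictly monotone in $x_2$, Rademacher's theorem provides a point $x^0\in\Omega$ at which $\zeta$ is differentiable with $\partial_{x_2}\zeta(x^0)\ne0$.

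Let the plant move with $\Delta\equiv0$ through $x^0$ at time $t_0=T+\frac12$. Fix an integer $K$, put $t_k=t_0+k\tau$ for $k\le K$, and let $\tau\to0$. Suppose that
$$z(t_k)=\zeta\big(x_1(t_k),x_2^0+\delta_k\big),\qquad\delta_k=kL\tau+o(\tau).\tag{C1}$$
With zero noise before $t_0$, this holds for $k=0$. On $[t_k,t_{k+1})$, apply the noise
$$\nu(t)=\delta_k(t-t_k)+\tfrac L2(t-t_k)^2.$$
The observer then receives the noise-free output of a plant that starts at $(x_1(t_k),x_2^0+\delta_k)$ with $\Delta=L$. Hence
$$z(t_{k+1})=\zeta\big(x_1(t_{k+1})+O(\tau^2),\,x_2^0+\delta_k+L\tau\big).$$
By differentiability at $x^0$, omitting the term $O(\tau^2)$ changes this value by $o(\tau)$. Since $\partial_{x_2}\zeta(x^0)\ne0$, the intermediate value theorem gives (C1) for $k+1$.

Switch the noise off at $t_K$. The estimation error is then $\delta_K$, while $|\nu|\le\eta:=KL\tau^2$ for small $\tau$. Therefore $\liminf_{\eta\to0}\mathcal E(\eta)/\sqrt\eta\ge\sqrt{KL}$, and $K$ is arbitrary.

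### C.2 Part b)

Rescale time so that $L=1/400$, and adjust $V$ and $T$ accordingly. Write $s=x_1$, $v=x_2$, and
$$\hat w=H(s+\nu,z),\qquad\hat v=\lfloor\hat w\rceil^{1/2},\qquad\tilde w=H(s,z),\qquad\tilde v=\lfloor\tilde w\rceil^{1/2}.$$
The estimate is $\hat v$. The auxiliary signal $\tilde v$ is continuous and equals $v$ on an interval of fixed length before $T$. Put $\omega=\ln(1/\eta)$ and $E=\sqrt\eta\,\omega^8$. All $o(\cdot)$ terms below are uniform as $\eta\to0$.

*Choice of a scale.* Given $U\in[E,V+1]$ and a parity, let $j$ be the least index of that parity with $d_j\le EU/\omega$. For small $\eta$, one has $3\le j\le\omega$, and so $\lambda_j\ge(\omega+1000)^{-6}EU/\omega$. Thus
$$d_j=o(EU),\qquad\eta U^2=o(\lambda_j^2),\qquad\eta=o(\lambda_j).\tag{C2}$$
By (9), $|\sigma(\kappa s,\hat w)-\sigma(\kappa s,\tilde w)|\le2\eta$. Hence (6) and (C2) give
$$|\hat w-\tilde w|\le\lambda_j\qquad\text{whenever }|\tilde w|\le10U^2.\tag{C3}$$
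The elementary inequality
$$\big|\lfloor\alpha\rceil^2-\lfloor\alpha'\rceil^2\big|\ge\tfrac12|\alpha-\alpha'|\max\{|\alpha|,|\alpha-\alpha'|\}\tag{C4}$$
and (C3) with $U=\max\{E,|\tilde v|\}$ show that $\hat v-\tilde v=o(E)$ whenever $|\tilde v|\le V+1$. It therefore suffices to prove that $|\tilde v-v|<E$ for all $t\geq T$.

Suppose that equality first occurs at $t_1>T$, say with $\tilde v=v-E$. The other sign is symmetric. Put $w_-=\lfloor v-E\rceil^2$. Then $\tilde w\ge w_-$ from the settling time up to $t_1$, with equality at $t_1$. Moreover, $|\dot w_-|\le(|v|+E)/200$.

*Case 1: $|v(t_1)|\le E/8$.* Near $t_1$, one has $\hat v\le-(\frac78-o(1))E$, and $\dot s-\dot z\ge\frac12|\hat v|-|v|$ by (10). From $s-z=\sigma(\kappa s,\tilde w)$ and Lemma 3.3a) and b), $\tilde w$ increases at rate at least
$$\tfrac12\big(\tfrac12|\hat v|-\tfrac32|v|\big)\ge E/10.$$
Since $|\dot w_-|\le E/100$, this gives $\tilde w<w_-$ just before $t_1$, a contradiction.

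*Case 2: $|v(t_1)|>E/8$.* Take $U=\max\{E,|v(t_1)|\}$ and the parity $(-1)^j=\operatorname{sign}v(t_1)$. Choose a line $\ell$ of index $j$ with $\lambda_j\le\ell(\kappa s)-w_-\le2d_j$ at time $t_1$.

The interval $[t_1-200d_j/U,t_1]$ has length $o(E)$, so $U/9\le|v|\le2U$ on it. There $\ell(\kappa s)$ increases at rate $|v|/4$, while $|\dot w_-|\le|v|/20$. Hence $\ell(\kappa s)-w_-$ increases at a rate between $U/45$ and $U$. At the left end of the interval, $\tilde w\ge w_-\ge\ell(\kappa s)+\lambda_j$. So $\tilde w$ crosses the strip $|\tilde w-\ell(\kappa s)|\le\lambda_j$ downwards.

During this crossing, (C3) gives $|\hat w-\ell(\kappa s)|\le2\lambda_j$, and hence $|\hat w-w_-|=O(d_j)$. By (C2) and (C4), $\hat v=v-E+o(E)$. Identity (12) holds for $B=s-z-\gamma(\kappa s)$ with $u=\hat v$ and $g\in\mathcal K(\kappa(s+\nu),\hat w)$. With (8), it yields
$$\dot B\ge\frac{v-\hat v}2-\frac{\lambda_j|\hat v|}{\hat v^2+\lambda_j}-\frac{\eta|\hat v|}{d_j}.$$
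The last term is $o(E)$ by (C2), since $|\hat v|\le3U$. If $U\le4E$, the middle term is at most $\sqrt{\lambda_j}=o(E)$. Otherwise $|\hat v|\ge U/2$, and it is at most $2\lambda_j/U=o(E)$.

Thus $B=\sigma(\kappa s,\tilde w)-\gamma(\kappa s)$ increases during the crossing, which contradicts (7). Consequently, $|\hat v-v|\le2E$ for all $t\geq T$ and all sufficiently small $\eta$. ∎
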